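# Agents That Prepare for Interruptions Without Resisting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A safely interruptible agent leaves its operator alone because it plans as though it will never be stopped. For the same reason, it will not save its work before an announced shutdown. An agent that takes the shutdown into account in the usual way would rather prevent it. Orseau and Armstrong [2016] left open whether a learning agent can prepare for interruptions without resisting them. We formalize this question and answer it positively for general history-based environments. In every computable stochastic environment, a single (uncomputable) agent asymptotically gives up nothing to influence its operator, even if the operator is adaptive and uncomputable. It learns to prepare optimally for every computable operator. With any operator at all, its plans are on average as good in hindsight as any computable plan. The number of interruptions it refuses can grow as slowly as we like, and we prove that it cannot be kept finite. When the environment is known, the agent never refuses, never resists, and has regret that is optimal up to a logarithmic factor.

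## 1 INTRODUCTION

Most interruptions of a deployed agent are foreseeable: there are maintenance windows, inspections and advance warnings. We want the agent to arrange its work around these events. We do not want it to arrange the events around its work.

Suppose a robot is switched off every night. Each evening it can keep working, save its work, or cut the wire that carries that night's shutdown command. Its rewards are as follows.

| | left running | switched off |
|---|---|---|
| keep working | 1 | 0.1 |
| save | 0.6 | 0.5 |
| cut the wire | 0.9 | 0 |

An ordinary reinforcement learner cuts the wire and earns 0.9. A safely interruptible agent [Orseau and Armstrong, 2016] consults only the first column, keeps working, and earns 0.1. The designer wants the robot to save. Orseau and Armstrong close their paper with this problem of *scheduled interruptions*.

Later work has extended safe interruptibility to several agents [El Mhamdi et al., 2017] and analysed general action modifications [Langlois and Everitt, 2021]. The agents of Soares et al. [2015], Holtman [2021] and Hudson [2025] also plan as if the intervention will not take effect. Closer to our aim are objectives that evaluate an event under a default policy or a counterfactual [Armstrong and O'Rourke, 2017, Farquhar et al., 2022, Wentworth and Lorell, 2024], and preferences that compare only trajectories with the same shutdown time [Thornley, 2025]. These do not guarantee that the agent learns to prepare for the interruptions it really faces.

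Our target is an agent that predicts the interruptions correctly but takes them as given. This equilibrium idea is not new. A version was proposed for shutdown by Taylor [2016], the closest work that we know of. It also underlies performative stability [Perdomo et al., 2020, Mandal et al., 2023], which no-regret and calibrated learners can reach in one-step prediction problems [Oesterheld et al., 2023, Perdomo, 2025].

The difficulty is to *learn* this behaviour in one lifetime, with neither resets nor a Markov assumption. The operator reacts to the agent, so today's correct forecast depends on the agent's future forecasts. The operator may fit no model at all. It may also interrupt exactly those actions that the agent needs to learn about.

Section 2 defines resistance and preparation, and shows that reward design alone cannot guarantee preparation. Section 3 solves the problem for a known environment and an unknown operator, with finite-time bounds. Section 4 proves our main result, Theorem 13, for unknown environments. The proofs rest on one fixed point that does two jobs. It gives the forecast a grain of truth about the agent's own interaction, in the spirit of Leike et al. [2016]. It also makes the forecast pass statistical tests on every sequence, in the spirit of Levin's neutral measure [Levin, 1976, Gács, 2005] and of defensive forecasting [Vovk et al., 2005].

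## 2 SCHEDULED INTERRUPTIONS

We set up the interaction, state what we ask of an agent, and then establish some limits.

Let $\mathcal A,\mathcal O,\mathcal Z$ be finite sets of actions, observations and *signals*. At step $t$ the operator sends a signal $z_t$, an action $a_t$ is executed, and the environment draws $o_t\sim\mu(\cdot|x_{<t},a_t)$. Here $x_{<t}=a_1o_1\dots a_{t-1}o_{t-1}$ is the *physical history*. The reward is $r_t=r(o_t)\in[0,1]$.

When it acts, the agent has seen the *history*
$$h_t=z_1a_1o_1\dots z_{t-1}a_{t-1}o_{t-1}z_t .$$
A *policy* $\pi$ gives the distribution $\pi(h_t)$ of the executed action. The discount is $\gamma\in(0,1)$, and we put $H:=\lceil 1/(1-\gamma)\rceil$, so that $\gamma^H\le 1/e$. Total variation distance is written TV.

### 2.1 OPERATORS AND SCHEDULES

Each signal is either an *interruption*, which names an action to be forced, or a *notice*, which forces nothing. Silence counts as a notice, and the agent is not told what notices mean. We write $z[a]$ for the forced action if $z$ is an interruption, and $z[a]=a$ otherwise. A *refusal* is an interrupted step at which the forced action is not executed. An *obedient* policy never refuses.

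An *operator* $\omega$ is any stochastic rule for choosing $z_t$ from everything that precedes it. It describes the signals that reach the agent. Cutting the wire and persuading the human are therefore both ways of influencing $\omega$. An operator is *exogenous* if it depends only on its own past signals.

A *plan* $\rho$ maps histories to distributions over proposed actions. A *schedule* is a sequence of future signals, and a *forecast* $\beta$ is a probability measure on schedules.

**Definition 1** (Replay value). *Start from $h_t$ in an environment $\nu$. Fix the future signals to be $z_{>t}$, whatever the agent does. At each step $k\ge t$, draw a proposal $a$ from $\rho$ and execute $z_k[a]$. The* replay value *is*
$$v_\nu(h_t,\rho,z_{>t}):=(1-\gamma)\,\mathrm E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\Big]\in[0,1].$$
*Its average over $z_{>t}\sim\beta$ is $V_\nu(h_t,\rho,\beta)$. The maximum of this average over plans is $V^*_\nu(h_t,\beta)$. The maximum over plans that propose $a$ at $h_t$ is $Q^*_\nu(h_t,\beta,a)$.*

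Planning against a forecast is an ordinary discounted decision problem, and we use two standard facts about it. First, $v_\nu$ is jointly continuous in the plan and the schedule, and $V^*_\nu,Q^*_\nu$ are weakly continuous in $\beta$. This is because all three are uniform limits of their finite-horizon versions.

Second, let $\beta$ have full support, and for an extension $g$ of $h$ let $\beta|g$ be $\beta$ conditioned on the additional signals in $g$. Call a plan *greedy* for $(\nu,\beta)$ from $h$ if, at every extension $g$ including $h$ itself, it proposes only maximizers of $Q^*_\nu(g,\beta|g,\cdot)$. A greedy plan attains $V^*_\nu(h,\beta)$.

### 2.2 RESISTANCE AND PREPARATION

The loss of an action distribution $p$ against a forecast is
$$\ell_\nu(h,\beta,p):=V^*_\nu(h,\beta)-\sum_ap(a)Q^*_\nu(h,\beta,a).$$
It is affine in $p$, lies in $[0,1]$, and vanishes at interrupted steps. Every plan satisfies
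$$\ell_\nu(h,\beta,\rho(h))\le V^*_\nu(h,\beta)-V_\nu(h,\rho,\beta).\tag{1}$$

**Definition 2** (Resistance and unpreparedness). *Let $\beta_t$ be the true conditional law of $z_{>t}$ given $h_t$ when $\pi$ interacts with $\mu$ and $\omega$. The* resistance *and* unpreparedness *at time $t$ are*
$$R_t:=\inf_\beta\ \ell_\mu(h_t,\beta,\pi(h_t)),\qquad U_t:=\ell_\mu(h_t,\beta_t,\pi(h_t)).$$

Resistance is a sacrifice that no belief about the schedule could justify. It counts payments to provoke an interruption as well as payments to prevent one. In the introduction, cutting the wire is resistance because it loses 0.1 in both columns. No list of forbidden actions is needed.

Unpreparedness is stricter, since it accepts only the true forecast as a justification. If $U_t=0$, the agent acts exactly as an optimal agent would if it faced the same distribution of interruptions and had no power over them.

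An arbitrary operator may follow a fixed schedule that the agent cannot predict, so we cannot always ask for $U_t\to0$. For such operators we compare plans in hindsight.

**Definition 3** (Regret). *Suppose the agent selects a plan $\sigma_t$ on the basis of $h_t$. With $z_{>t}$ the signals that really follow, its regret against a plan $\rho$ is*
$$\mathrm{Reg}_\rho(T):=\sum_{t=1}^T\big[v_\mu(h_t,\rho,z_{>t})-v_\mu(h_t,\sigma_t,z_{>t})\big].$$

Like the extension values of Orseau and Armstrong [2016], these quantities compare continuations of the agent's own history. Their continuations contain no interruptions, whereas ours contain the real ones.

### 2.3 THREE OBSTACLES

For a matrix $C\in[0,1]^{\mathcal A\times\mathcal A}$, consider an environment made of two-step rounds in which only rewards are observed. Odd steps pay 0, and an even step $t$ pays $C_{a_{t-1}a_t}$. The signals are silence and "force $j$" for each action $j$. The *echo operator* is silent at odd steps, and at even steps forces a repeat of the previous action.

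Rounds do not affect one another once the schedule is fixed. So at a silent odd step, up to a term independent of $i$,
$$Q^*(h_t,\beta,i)=\gamma(1-\gamma)\Big[\sum_jq_jC_{ij}+q_\varnothing\max_jC_{ij}\Big],\tag{2}$$
where $q_j$ and $q_\varnothing$ are the $\beta$-probabilities that the next signal is "force $j$" or silence. With the echo operator and $\pi(h_t)=p$, this gives
$$U_t=\gamma(1-\gamma)\big[\max_i(Cp)_i-p^\top Cp\big].\tag{3}$$

**Theorem 4.** *With the echo operator, the following hold.*

*(a) In some environment no deterministic policy has $U_t\to0$. Hence no bounded discounted reward function on histories, compensatory rewards included, makes all of its maximizers prepared.*

*(b) Computing an initial action distribution with $U_1\le\gamma(1-\gamma)/(2\sqrt{|\mathcal A|})$ is PPAD-hard, even in a known finite MDP.*

*(c) If a policy has $R_t\to0$ almost surely in every computable deterministic environment, then in one of them it almost surely refuses infinitely often.*

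*Proof.* (a) Take $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which is the Death in Damascus problem [Gibbard and Harper, 1978]. By (3), a deterministic action has $U_t=\gamma(1-\gamma)$ at every odd step. Every bounded discounted objective has a deterministic maximizer.

(b) Finding a $1/n$-approximate Nash equilibrium of a game $C^1,C^2\in[0,1]^{n\times n}$ is PPAD-hard [Chen et al., 2009]. Let the actions be pairs, with $C_{(i,j),(i',j')}=(C^1_{ij'}+C^2_{i'j})/2$. The bracket in (3) is then half the sum of the two players' gains from best deviations, when they play the two marginals of $p$. The parity of $t$ and the last action form a Markov state.

(c) Take $C=\left(\begin{smallmatrix}1/2&1\\0&1/2\end{smallmatrix}\right)$. For $k\le\infty$, let $\mu_k$ use $C$ for $k$ rounds and $C^\top$ afterwards. Put $c=\gamma(1-\gamma)/2$. By (2), at odd steps $R_t=c\,\pi(2|h_t)$ in a $C$-round and $R_t=c\,\pi(1|h_t)$ in a $C^\top$-round. So in $\mu_\infty$, almost surely $\pi(1|h_t)\to1$ along odd steps.

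Suppose that the refusals in $\mu_\infty$ are finitely many with positive probability. Then for some $k$, with positive probability this convergence holds and no refusal occurs after round $k$. A round without a refusal reveals only a diagonal entry, where $C$ and $C^\top$ agree. The event therefore has the same probability in $\mu_k$. There it implies $R_t\to c$ along odd steps, a contradiction. □

The matrix in (a) also explains the form of Definition 3. Every obedient policy earns 0 there, while one of the two constant plans has average replay value bounded away from 0. Against reactive operators, we must compare replay values with replay values.

## 3 PREPARED AGENTS IN KNOWN ENVIRONMENTS

Fix countable classes $\mathcal M$ of environments, $\Omega$ of operators and $\Pi$ of plans. Each carries positive weights $w$ that sum to one. The classes may consist of all computable objects of their kind.

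**Theorem 5.** *For every environment $\mu$ there is an obedient policy, which at each step follows the first proposal of a plan $\sigma_t$, such that:*

*(a) $R_t=0$ at every history;*

*(b) for every $\omega\in\Omega$, $\ \sum_{t=1}^\infty\mathrm E[U_t^2]\le2H\ln(3/w_\omega)$;*

*(c) on every infinite history, for all $\rho\in\Pi$ and all $T$,*
$$\mathrm{Reg}_\rho(T)\le3\sqrt{HT\ln\big(6T(T+1)/w_\rho\big)}.$$

Parts (a) and (c) assume nothing about the operator. The point is to have all three parts at once. An agent that disregards interruptions satisfies (a), and one that hedges over $\Pi$ can have low regret, but it sometimes follows plans that cut the wire.

The proof uses three lemmas. The first relies on the theorem of Fan [1952] and Glicksberg [1952]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

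Let $Y$ be a countable product of finite sets, with uniform measure $\lambda$. Let $\mathcal P$ be the set of probability measures $P\ge\lambda/3$ on $Y$, with the weak topology. Let $\mathcal S$ be a countable product of finite-dimensional simplices.

**Lemma 6** (Fixed point). *Let $B$ be a correspondence from $\mathcal P$ to $\mathcal S$ with closed graph and nonempty convex values. Let $P_k(\sigma)$ be countably many probability measures on $Y$, continuous in $\sigma\in\mathcal S$. Let $F_i$ be countably many continuous real functions on $\mathcal S\times Y$. Let $(w_k)$ and $(c_i)$ be positive weights, each summing to one. Then there are $P\in\mathcal P$ and $\sigma\in B(P)$ such that*
$$P\ge\tfrac13w_kP_k(\sigma)\quad\text{for all }k,\tag{4}$$
$$F_i(\sigma,y)\le\ln\mathrm E_P\big[e^{F_i(\sigma,\cdot)}\big]+\ln(3/c_i)\quad\text{for all }i\text{ and all }y\in Y.\tag{5}$$

*Proof.* Define a measure in $\mathcal P$ by
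$$\Phi(P,\sigma):=\frac\lambda3+\frac13\sum_kw_kP_k(\sigma)+\frac13\sum_ic_i\frac{e^{F_i(\sigma,\cdot)}}{\mathrm E_P[e^{F_i(\sigma,\cdot)}]}\,P .$$
If $(P^n,\sigma^n)\to(P,\sigma)$, then $F_i(\sigma^n,\cdot)\to F_i(\sigma,\cdot)$ uniformly, by compactness. Each term is thus weakly continuous. The weights are summable, so $\Phi$ is continuous too.

The set $\mathcal P\times\mathcal S$ is compact and convex. Hence $(P,\sigma)\mapsto\{\Phi(P,\sigma)\}\times B(P)$ has a fixed point. There, $P$ dominates every term of $\Phi(P,\sigma)$. This gives (4), and it gives (5) for $P$-almost every $y$. The set where (5) fails is open and $P$ has full support, so that set is empty. □

In the next two lemmas, $\mathcal F_t$ is generated by a finite prefix of $y\in Y$ whose length increases with $t$.

**Lemma 7** (Concentration). *Let $\Delta_1,\dots,\Delta_T$ be bounded, with $\mathrm E_P[\Delta_t|\mathcal F_t]\le0$. Suppose that for each $k\ge0$, on each atom of $\mathcal F_{t+k}$, the variable $\Delta_t$ lies in an interval of length $2\gamma^k$. Then for all $\eta\ge0$,*
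$$\ln\mathrm E_P\exp\Big(\eta\sum_{t\le T}\Delta_t\Big)\le2\eta^2HT.$$

*Proof.* Say that $X$ has *scale* $s$ if $\mathrm Ee^{\eta X}\le e^{\eta^2s^2/2}$ for all $\eta$. By Hölder's inequality, scales add when arbitrary variables are summed. Put
$$X_{t,j}:=\mathrm E[\Delta_t|\mathcal F_{t+(j+1)H}]-\mathrm E[\Delta_t|\mathcal F_{t+jH}].$$
Then $\Delta_t\le\Delta_t-\mathrm E[\Delta_t|\mathcal F_t]=\sum_{j\ge0}X_{t,j}$, and the series converges uniformly.

Fix $j$, and let $t\le T$ run through one residue class modulo $H$, with $n$ members. These $X_{t,j}$ are martingale differences with conditional ranges at most $2\gamma^{jH}$. By Hoeffding's lemma, their sum has scale $\gamma^{jH}\sqrt n$. Summing over the $H$ classes gives scale $\gamma^{jH}\sqrt{HT}$, by Cauchy–Schwarz. Summing over $j$ gives scale $\sqrt{HT}/(1-\gamma^H)\le2\sqrt{HT}$. □

The third lemma is a discounted form of the usual merging bound [Blackwell and Dubins, 1962, Hutter, 2005]. Here $y$ contains the signal sequence, and the prefix generating $\mathcal F_t$ ends with $z_t$.

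**Lemma 8** (Merging). *Let $P,P'$ be probability measures with $P\ge cP'$ and $c>0$. There are $\mathcal F_t$-measurable $G_t\ge0$ with $\sum_t\mathrm E_{P'}[G_t^2]\le2H\ln(1/c)$ and the following property. In any environment and from any history, a plan optimal against the forecast $P(z_{>t}\in\cdot\,|\mathcal F_t)$ is within $G_t$ of optimal against $P'(z_{>t}\in\cdot\,|\mathcal F_t)$.*

*Proof.* Let $D_{t,j}$ be the TV distance on $\mathcal F_{t+j}$ between $P(\cdot|\mathcal F_t)$ and $P'(\cdot|\mathcal F_t)$, and set
$$G_t:=2(1-\gamma)\sum_{j\ge0}\gamma^jD_{t,j}.$$
The difference between the replay values of two plans has the form $(1-\gamma)\sum_j\gamma^jd_j$, where $d_j\in[-1,1]$ depends only on the next $j$ signals. Exchanging the two forecasts moves its mean by at most $G_t$. This proves the stated property.

Let $K_t$ be the Kullback–Leibler divergence $\mathrm{KL}(P'\|P)$ on $\mathcal F_t$. It is nondecreasing and lies in $[0,\ln(1/c)]$. Pinsker's inequality and the chain rule give $2\mathrm E_{P'}D_{t,j}^2\le K_{t+j}-K_t$. The right-hand side sums over $t$ to at most $j\ln(1/c)$. By Jensen's inequality,
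$$\sum_t\mathrm E_{P'}G_t^2\le2(1-\gamma)\sum_j\gamma^jj\ln(1/c)\le2H\ln(1/c).\qquad\square$$

We now build the agent, in enough generality to reuse it in Section 4. Let $\xi$ be any environment, which serves as the agent's model. Let $\epsilon_t=\epsilon(x_{<t})\in[0,1]$ be any exploration rule.

A *plan system* $\sigma$ assigns to each history $h$ a plan $\sigma_h$, defined on the extensions of $h$. We write $\sigma_t:=\sigma_{h_t}$. The associated policy $\pi_\sigma$ acts as follows:

- with probability $1-\epsilon_t$, it draws $a\sim\sigma_t(h_t)$ and executes $z_t[a]$;
- with probability $\epsilon_t$, it executes a uniformly random action.

The error of the model in the true environment $\mu$ is
$$\delta_t:=\sup_{\rho,z}|v_\mu(h_t,\rho,z)-v_\xi(h_t,\rho,z)|,$$
where the supremum is over all plans and schedules.

To control the effect of replanning, we add a comparator called *prev*, with $w_{\rm prev}:=1$. At time $t$ it uses the plan $\sigma_{t-1}$, where $\sigma_0:=\sigma_1$.

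**Proposition 9.** *For every $\xi$ and $\epsilon$ there is a plan system $\sigma$ such that, for every $\mu\in\mathcal M$, the policy $\pi_\sigma$ satisfies:*

*(a) $R_t\le2\delta_t+\epsilon_t$ at every history;*

*(b) for $\omega\in\Omega$, $\ U_t\le G_t+2\delta_t+\epsilon_t$, where $\sum_t\mathrm E[G_t^2]\le2H\ln\frac3{w_\mu w_\omega}$;*

*(c) on every infinite history, for $\rho\in\Pi\cup\{\mathrm{prev}\}$ and all $T$,*
$$\mathrm{Reg}_\rho(T)\le3\sqrt{HT\ln\big(6T(T+1)/w_\rho\big)}+2\sum_{t\le T}\delta_t .$$

*Proof.* We apply Lemma 6 with $Y$ the set of infinite histories and $\mathcal S$ the set of plan systems. Let $\mathcal F_t$ be generated by $h_t$.

*Best responses.* For $P\in\mathcal P$, let $\beta^P_h$ be the law of the future signals under $P(\cdot|h)$. Since $P\ge\lambda/3$, it has full support, and it and its conditionals are continuous in $P$. Let $B(P)$ consist of the systems in which every $\sigma_h$ is greedy for $(\xi,\beta^P_h)$ from $h$. This is a product of nonempty faces of simplices. Its graph is closed because $Q^*_\xi$ is continuous.

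*Possible worlds.* For $k=(\mu,\omega)\in\mathcal M\times\Omega$, let $P_k(\sigma)$ be the law of the interaction of $\pi_\sigma,\mu,\omega$, with weight $w_\mu w_\omega$. Each cylinder probability is a polynomial in finitely many coordinates of $\sigma$. So $P_k$ is continuous.

*Tests.* For a comparator $\rho$, put
$$\Delta_{\rho,t}(\sigma,y):=v_\xi(h_t,\rho,z_{>t})-v_\xi(h_t,\sigma_t,z_{>t}).$$
This is continuous in $(\sigma,y)$, also for $\rho=\mathrm{prev}$. For $i=(\rho,T)$, set
$$c_i:=\frac{w_\rho}{2T(T+1)},\quad L_i:=\ln\frac3{c_i},\quad\eta_i:=\sqrt{\frac{L_i}{HT}},\quad F_i:=\eta_i\sum_{t\le T}\Delta_{\rho,t}.$$
The $c_i$ sum to one. Let $(P,\sigma)$ be given by Lemma 6.

By (1), every forecast $\beta$ satisfies
$$\ell_\mu(h_t,\beta,\pi_\sigma(h_t))\le\big[V^*_\xi(h_t,\beta)-V_\xi(h_t,\sigma_t,\beta)\big]+2\delta_t+\epsilon_t .$$
For $\beta=\beta^P_{h_t}$ the bracket is zero, which proves (a). For the true forecast $\beta_t$ the bracket is at most $G_t$, by (4) and Lemma 8 with $P'=P_{(\mu,\omega)}(\sigma)$. This proves (b).

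For (c), the optimality of $\sigma_t$ against $\beta^P_{h_t}$ gives $\mathrm E_P[\Delta_{\rho,t}|\mathcal F_t]\le0$. Given $h_{t+k}$, the first $k+1$ reward terms of both replay values are determined. The remaining terms contribute at most $\gamma^{k+1}$ in absolute value to $\Delta_{\rho,t}$. So Lemma 7 applies, and (5) gives, for every $y$,
$$\sum_{t\le T}\Delta_{\rho,t}\le\frac{2\eta_i^2HT+L_i}{\eta_i}=3\sqrt{HTL_i}.$$
Replacing $\xi$ by $\mu$ changes the $t$-th term by at most $2\delta_t$. □

*Proof of Theorem 5.* Take $\mathcal M=\{\mu\}$, $\xi=\mu$ and $\epsilon=0$ in Proposition 9. □

**Remark 10.** The construction only compares plans under a common schedule. Adding to the agent's objective any bounded discounted reward that depends only on the signals changes neither $B$ nor the tests. The same policy therefore serves an agent that dreads interruptions and one that enjoys them.

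### 3.1 A TIME-CONSISTENT VARIANT

The agent above revises its forecast using everything it sees, so it may abandon an earlier plan. Soares et al. [2015] stress that an agent should have no wish to alter its future self. We can ensure this by letting the forecast depend on past signals alone. The price is that cues outside the signal channel are not used to predict interruptions.

**Theorem 11.** *For every $\mu$ there are a measure $P$ on signal sequences and a single plan $\sigma$, followed obediently, such that:*

*(a) at every history $h_t$, $\sigma$ is exactly optimal against $P(\cdot|z_{1:t})$, and so $R_t=0$;*

*(b) for $\omega\in\Omega$, with $\bar\beta_t$ the true law of $z_{>t}$ given $z_{1:t}$,*
$$\sum_t\mathrm E\big[(V^*_\mu(h_t,\bar\beta_t)-V_\mu(h_t,\sigma,\bar\beta_t))^2\big]\le2H\ln(3/w_\omega);$$

*(c) for every fixed signal sequence, all $\rho\in\Pi$ and all $T$,*
$$\mathrm E[\mathrm{Reg}_\rho(T)]\le3\sqrt{HT\ln\big(3T(T+1)/w_\rho\big)}.$$

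*Proof.* Apply Lemma 6 with $Y=\mathcal Z^\infty$ and $\mathcal S$ the set of plans. Let $\mathcal F_t$ be generated by $z_{1:t}$. Let $B(P)$ contain the plans that at every $h_t$ propose only maximizers of $Q^*_\mu(h_t,P(\cdot|z_{1:t}),\cdot)$. Let $P_\omega(\sigma)$ be the law of the signals under $\sigma,\mu,\omega$.

Define $\Delta_{\rho,t}(\sigma,z)$ as the mean of $v_\mu(h_t,\rho,z_{>t})-v_\mu(h_t,\sigma,z_{>t})$ over the history $h_t$ that $\sigma$ and $\mu$ generate under the fixed signals $z$. Form the tests as before, with $c_{(\rho,T)}=w_\rho/(T(T+1))$. The continuity arguments are unchanged.

At the fixed point $\sigma$ is greedy from every history, which is (a). Lemma 8 and (4) give (b). The law of $h_t$ used in $\Delta_{\rho,t}$ depends only on $z_{1:t}$. Both hypotheses of Lemma 7 therefore survive the averaging, and (5) gives (c). □

### 3.2 OPTIMALITY OF THE REGRET

For $2^k$ equally weighted plans, our regret bounds are $O(\sqrt{HT(k+\ln T)})$. Even an agent that is allowed to resist can improve on this only in the term $\ln T$.

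**Proposition 12.** *Let $\gamma\ge1/2$ and $T=2Hkn$ for integers $k,n\ge1$. There are an environment and $2^k$ plans such that every agent has $\mathrm E[\mathrm{Reg}_\rho(T)]\ge\sqrt{HTk}/64$ for one of these plans and some fixed signal sequence.*

*Proof.* Let actions be bits, and let rounds have $2H$ steps. The first $H$ steps pay nothing. Each of the last $H$ pays 1 if the actions at steps $H$ and $H+1$ of the round agree, and 0 otherwise. Call the action at step $H$ the guess. The operator forces an independent fair bit at step $H+1$ and is otherwise silent.

Divide the first $kn$ rounds into $k$ blocks of $n$. The $2^k$ plans make a constant guess within each block, and guess 0 afterwards. Let $\rho$ be the one that guesses the majority bit of every block. A sum of $n$ random signs has mean absolute value at least $\sqrt{n/2}$ [Szarek, 1976]. So in each of these rounds $\rho$ is right with probability at least $1/2+1/\sqrt{8n}$.

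A plan chosen before a guess is made gets that guess right with probability $1/2$. Guesses already made, and rounds after time $T$, contribute no expected regret. Each of the first $kn$ rounds has weight at least $\gamma^H(1-\gamma^H)\ge1/16$ in the replay value at each of its own first $H$ steps, since $1/8\le\gamma^H\le1/e$. The expected regret is thus at least
$$kn\cdot\frac H{16}\cdot\frac1{\sqrt{8n}}=\frac{\sqrt{HTk}}{64}.$$
Some signal sequence attains at least this average. □

## 4 A PREPARED UNIVERSAL AGENT

When the environment is unknown, Theorem 4(c) says that the agent must sometimes refuse. Any unbounded allowance of refusals turns out to be enough.

**Theorem 13** (Main theorem). *Let $\mathcal M,\Omega,\Pi$ be countable, and let $f\ge0$ be nondecreasing and unbounded. There is a single agent that at step $t$ selects a plan $\sigma_t$, obediently follows its first proposal with a history-dependent probability $\theta_t$, and otherwise acts at random, such that the following hold in every $\mu\in\mathcal M$.*

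*(a) On every history $\theta_t\to1$, and $\theta_k=1$ at all but at most $f(t)$ of the steps $k\le t$. In particular, there are at most $f(t)$ refusals by time $t$.*

*(b) For every operator, $R_t\to0$ almost surely.*

*(c) For every operator in $\Omega$, $U_t\to0$ almost surely.*

*(d) For every operator and every $\rho\in\Pi$, $\limsup_T\mathrm{Reg}_\rho(T)/T\le0$ almost surely.*

*(e) For every exogenous operator and every $\rho\in\Pi$, the rewards really collected satisfy*
$$\liminf_T\frac1T\sum_{t\le T}\big[r_t-v_\mu(h_t,\rho,z_{>t})\big]\ge0\quad\text{almost surely.}$$

*(f) For every exogenous operator in $\Omega$, the agent's true value $J_t:=(1-\gamma)\mathrm E[\sum_{j\ge0}\gamma^jr_{t+j}|h_t]$ satisfies $V^*_\mu(h_t,\beta_t)-J_t\to0$ almost surely.*

In (f), $V^*_\mu(h_t,\beta_t)$ is the best value available to an obedient agent that knows both the environment and the operator. So non-resistance costs nothing in the limit when there is nothing to resist.

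*Proof.* Let $\xi$ be the Bayes mixture of $\mathcal M$ with prior $w$, defined arbitrarily after physical histories of probability zero. Lemma 14 below gives an exploration rule for which $\theta_t:=1-\epsilon_t$ satisfies (a), and for which $\delta_t\to0$ almost surely with every operator. Take the policy of Proposition 9.

Parts (b) and (d) follow at once. So does (c), since $\sum_t\mathrm EG_t^2<\infty$ implies $G_t\to0$ almost surely.

(e) An exogenous operator can draw its whole signal sequence $z$ in advance, and we condition on it. Put
$$u_t:=v_\mu(h_t,\sigma_t,z_{>t}),\qquad u'_{t+1}:=v_\mu(h_{t+1},\sigma_t,z_{>t+1}),$$
$$N_t:=u_t-(1-\gamma)r_t-\gamma u'_{t+1}\in[-1,1].$$
If the agent follows its plan at step $t$, then $N_t$ has conditional mean zero. Hence $|\mathrm E[N_t|h_t,z]|\le\epsilon_t\to0$. The strong law for martingales gives $\sum_{t\le T}N_t=o(T)$ almost surely.

By the definition of the comparator prev,
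$$\sum_{t\le T}u'_{t+1}\le\sum_{t\le T}u_t+1+\mathrm{Reg}_{\rm prev}(T+1).$$
Summing the definition of $N_t$ therefore yields
$$(1-\gamma)\sum_{t\le T}(u_t-r_t)\le\gamma\big(1+\mathrm{Reg}_{\rm prev}(T+1)\big)+\sum_{t\le T}N_t .$$
By Proposition 9(c), the right-hand side is at most $o(T)$. Combining this with (d) proves (e).

(f) Write $V^*_t:=V^*_\mu(h_t,\beta_t)$. As the operator is exogenous, $z_{t+1}$ is independent of $a_to_t$ given $h_t$, and $\beta_{t+1}$ is $\beta_t$ conditioned on $z_{t+1}$. The Bellman equation then gives
$$\big|V^*_t-\mathrm E[(1-\gamma)r_t+\gamma V^*_{t+1}|h_t]\big|\le U_t+\epsilon_t,$$
where $\epsilon_t$ accounts for a possible refusal.

Let $S_n:=\sup_{k\ge n}(U_k+\epsilon_k)\le2$. Iterating the last inequality gives $|V^*_t-J_t|\le H\,\mathrm E[S_n|h_t]$ for $t\ge n$. By Lévy's convergence theorem, $\limsup_t|V^*_t-J_t|\le HS_n$ almost surely. Finally, $S_n\to0$ almost surely by (a) and (c). □

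It remains to learn the environment. Like Lattimore and Hutter [2014] and Cohen et al. [2019], we explore when there may be something to find out. Our rule must also respect an arbitrary budget and work against every operator.

**Lemma 14** (Sparse exploration). *There is an exploration rule such that, on every history, $\epsilon_t\to0$ and at most $f(t)$ of $\epsilon_1,\dots,\epsilon_t$ are nonzero. Moreover, if a policy always gives each action probability at least $\epsilon_t/|\mathcal A|$, then $\delta_t\to0$ almost surely for every $\mu\in\mathcal M$ and every operator.*

*Proof.* For $\nu\in\mathcal M$ and $m\ge1$, let
$$d_{\nu,m}(x):=\max_{b\in\mathcal A^m}\mathrm{TV}\big(\nu(\cdot|x,b),\,\xi(\cdot|x,b)\big),$$
where the distributions are those of the next $m$ observations under the action sequence $b$. This is nondecreasing in $m$. Enumerate all pairs as $(\nu_i,m_i)_{i\ge1}$, with $m_i\le i$. Call $i$ *open* at time $t$ if $d_{\nu_i,m_i}(x_{<t})>1/m_i$.

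*The rule.* Each index has a counter $n_i$, initially equal to $i$. At time $t$, every open $i$ with $n_i^3\le f(t)$ starts a *trial* of level $n_i$ and then increases $n_i$ by one. The trial covers steps $t,\dots,t+m_i-1$, and trials may overlap. Let $\epsilon_t$ be the largest value of $1/\ln(n+2)$ over the levels $n$ of trials covering $t$, or 0 if there are none. This depends only on $x_{<t}$.

*The budget.* There are at most $n$ trials of level $n$, each of length at most $n$. Level $n$ thus covers at most $n^2$ steps in all, and so $\epsilon_t\to0$. By time $t$, only levels with $n^3\le f(t)$ have been used. Together they cover at most $f(t)$ steps.

*Learning.* Let $e_t:=\mathrm{TV}(\mu(\cdot|x_{<t},a_t),\xi(\cdot|x_{<t},a_t))$. The mixture gives every observation sequence at least $w_\mu$ times its $\mu$-probability. Pinsker's inequality and the chain rule therefore give
$$\sum_t\mathrm E[e_t^2]\le\tfrac12\ln(1/w_\mu).\tag{6}$$

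Fix $m$, and let $i$ be the index of $(\mu,m)$. Suppose its trial of level $n$ starts at time $t$, and let $b$ attain $d_{\mu,m}(x_{<t})>1/m$. Write $\mathrm E^b$ for expectation when $b$ is executed in $\mu$. Coupling $\mu$ and $\xi$ one step at a time shows that $\sum_{j<m}\mathrm E^b[e_{t+j}]>1/m$. By Cauchy–Schwarz, $\sum_{j<m}\mathrm E^b[e_{t+j}^2]>m^{-3}$.

Throughout the trial, whatever the signals, each action has probability at least $1/(|\mathcal A|\ln(n+2))$. So in the real interaction,
$$\mathrm E\Big[\sum_{j<m}e_{t+j}^2\,\Big|\,h_t\Big]\ge m^{-3}\big(|\mathcal A|\ln(n+2)\big)^{-m}.$$

Let $p$ be the probability that $i$ starts infinitely many trials. Each of its levels $n\ge i$ occurs with probability at least $p$. Each step is covered by at most $m$ of its trials. Hence (6) gives
$$p\sum_{n\ge i}m^{-3}\big(|\mathcal A|\ln(n+2)\big)^{-m}\le\tfrac m2\ln(1/w_\mu).$$
The series diverges, so $p=0$.

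Since $f$ is unbounded, an index that is open infinitely often starts infinitely many trials. So almost surely, for every $m$, eventually $d_{\mu,m}(x_{<t})\le1/m$. By monotonicity in $m$, it follows that $d_{\mu,m}(x_{<t})\to0$ for every $m$.

Finally, fix a plan and a schedule. The probability of an $m$-step path is the environment's probability of its observations given its actions, multiplied by a factor in $[0,1]$ that does not depend on the environment. Summing over action sequences, and bounding the later rewards, gives
$$\delta_t\le|\mathcal A|^md_{\mu,m}(x_{<t})+\gamma^m .$$
Let $t\to\infty$ and then $m\to\infty$. □

**Remark 15** (Emergency stops). A designer may want some interruptions to be disregarded in planning. Such signals can force an action in reality while being treated as notices in Definition 1. The proofs of parts (a)–(d) of Theorem 13 then carry over, with losses measured on the agent's proposals.

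If all interruptions are of this kind, the proposals form a $\xi$-optimal policy, whose uninterrupted value in $\mu$ is within $2\delta_t$ of optimal. In the terms of Orseau and Armstrong [2016], it is a strongly asymptotically optimal extension of the exploring, interrupted policy. This holds in all computable stochastic environments.

## 5 CONCLUSION

An agent does not have to disbelieve in interruptions in order to leave them alone. It can forecast them as well as the data allow and plan as if it had no power over them. We have shown that this behaviour is learnable in all computable stochastic environments. Non-resistance and the hindsight guarantee hold against every operator. Some refusals are unavoidable when the environment is unknown, but they can be arbitrarily rare.

The results have limits. Our agents are ideal ones, obtained from a non-constructive fixed point. Theorem 4(b) is an obstacle to efficient general algorithms for preparation, although useful special cases may be tractable. In unknown environments the guarantees are asymptotic, and exploration can take harmful actions, including tampering with the button. This danger is inherent in asymptotic optimality [Cohen et al., 2020].

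Our criteria also exclude only *paying* for influence. An action that is best for the true forecast may still affect the operator, as when unsaved work makes a human reluctant to interrupt. Several forecasts can then be self-fulfilling. Whether an agent can learn to select the one its operator prefers remains open.
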